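# Sampling From Log-Concave Markov Random Fields Using a Dominating Gaussian Field on the Same Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many Markov random fields are log-concave but neither Gaussian nor smooth, and so have no information matrix from which to build a sampler. We consider fields whose energy is a sum of piecewise linear convex functions of linear forms. We prove that the covariance of every such field is dominated, with sharp constant one, by that of a Gaussian Markov random field on the same graph. Each weight of the Gaussian field is an explicit functional of one potential and one scalar marginal. We then use Gaussian fields to drive a sampler for models with $n$ variables and $m$ potentials, each acting on a single variable or on a sum or difference of two. For polynomially bounded parameters and in real arithmetic, a first approximate sample takes $\tilde O(mn)$ expected time. After polynomial-time tuning, each further decorrelated sample takes $\tilde O(m^{5/4})$ expected time on any graph. On a torus of fixed dimension with one even potential on all edges, it takes $\tilde O(m)$. No smoothness, strong convexity or attractiveness is assumed.**

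***Index Terms*—Covariance inequalities, Gaussian Markov random fields, linear extensions, log-concave sampling, total variation priors.**

## I. Introduction

Gaussian Markov random fields (GMRFs) are often just one part of a statistical model. Edge-preserving priors, robust or censored likelihoods and order constraints all keep a model sparse and log-concave, but they destroy Gaussianity. This paper asks how much of the computational benefit of a sparse GMRF survives.

Liu, Kosut and Willsky [1] showed that a GMRF can be sampled by means of a tractable Gaussian surrogate. Their surrogate is assembled from rank-one terms attached to edges, and a semidefinite inequality guarantees convergence. Nearly linear time samplers are now known for diagonally dominant information matrices [2]. All of these methods start from the information matrix. For a total variation prior or a hard constraint its natural substitute, the Hessian of the energy, vanishes almost everywhere. The Brascamp–Lieb inequality [3] then gives no information, and its refinements for random surfaces [4] also require curvature.

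General log-concave samplers [5], [6] use about $n^2$ evaluations of the whole density per sample, even after rounding. Composite samplers [7], [8] have iteration counts that grow polynomially with the condition number. The subpolynomial query bound of [9] concerns smooth, well-conditioned densities and does not restrict computation. For recent work on general polytopes, see [10]. We know of no earlier sampler for the class studied here whose cost per decorrelated sample on sparse graphs is subquadratic with only logarithmic dependence on the conditioning.

Our first result supplies the missing matrix. Theorem 4 constructs $J_\star$, with one rank-one term per potential, such that the covariance $\Sigma$ of the field satisfies $\Sigma\preceq J_\star^{-1}$. Our second result is a sampler whose velocities come from a sparse factor of a Gaussian surrogate. Theorems 9 and 10 bound its cost for pairwise models. The bound $\tilde O(m^{5/4})$ applies after a polynomial-time tuning stage, and it concerns decorrelation in $L^2$ rather than independence in total variation.

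Several ingredients have antecedents. For a uniform distribution, the matrix in Proposition 2 is that of the Lutwak–Yang–Zhang ellipsoid. Their Cramér–Rao inequality [11] bounds it from below, with a loss of the dimension, whereas we bound it from above. Our proof uses moment measures [12]–[14]. Lemma 1 is closely related to local forms of the logarithmic Brunn–Minkowski conjecture [15], [16]. We believe that its method, a second-order computation in moment coordinates, has been used in recent work on that conjecture. We cannot supply a reference, so we give a full proof and claim no priority for it. Reflected Hamiltonian sampling appears in [17] and local event queues in [18], and our convergence proof adapts [19], [20]. The multiscale decomposition in Lemma 8 follows ideas from [21], [22].

Section II gives background. Section III constructs the dominating GMRF. Section IV presents the sampler, and Section V explains how to select its Gaussian field. Section VI gives examples, and Section VII concludes.

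## II. Background

### A. Log-Concave Markov Random Fields

We consider probability densities on $\mathbb R^n$ of the form

$$\pi(x)\propto e^{-U(x)},\qquad U(x)=\sum_{e=1}^m\psi_e(z_e),\qquad z_e=a_e^Tx. \tag{1}$$

Here $a_e\ne0$, and each $\psi_e:\mathbb R\to\mathbb R$ is convex with finitely many linear pieces. Integrability forces $m\ge n$. We write $\psi_e'$ for the right derivative, $\Sigma$ for the covariance of $x$, and $\bar z_e$, $s_e$ for the mean and standard deviation of $z_e$. The *leverage* of a potential is $\kappa_e=\mathrm{Cov}(\psi_e'(z_e),z_e)$. Integration by parts gives $\sum_e\kappa_e=n$.

The model is *pairwise* if each $z_e$ has the form $x_u$, $x_u-x_v$ or $x_u+x_v$. It has *range* $\Lambda\ge2$ if $\mathbb E\|x\|^2\le\Lambda^2$ and each $\psi_e$ is $\Lambda$-Lipschitz, with at most $\Lambda$ breakpoints spaced at least $1/\Lambda$ apart. For a pairwise model, the Cramér–Rao inequality then gives $(2m^2\Lambda^2)^{-1}I\preceq\Sigma\preceq\Lambda^2I$.

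Other convex potentials can be reduced to this form. Suppose each is $\Lambda$-Lipschitz on an interval and infinite outside it. Suppose also that the feasible set $K$ contains a ball of radius $1/\Lambda$ about some $x_0$ and lies within distance $\Lambda$ of the origin. Extend the potentials with Lipschitz constant $\Lambda$. Points that violate the constraints by at most $r$ lie in $x_0+(1+\Lambda r)(K-x_0)$. Their total weight is therefore at most $e^{Mr}$ times that of $K$, where $M=\mathrm{poly}(m\Lambda)$. Adding slope $O(M/\epsilon)$ outside the intervals and interpolating on a fine grid gives a model (1) of range $\mathrm{poly}(m\Lambda/\epsilon)$, within total variation $\epsilon$ of the original.

### B. Sampling and Its Cost

For accuracy $\epsilon\in(0,1/2)$, put $N=m\Lambda/\epsilon$, which we may assume exceeds a large constant. The notation $\tilde O$ hides powers of $\log N$. We write $L$ for a sufficiently large multiple of $\log N$, and $N^{-C}$ for an error whose exponent can be any prescribed constant.

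Real arithmetic, elementary functions and standard scalar random variables have unit cost. We assume that the linear piece of $\psi_e$ containing a given point can be found in $\tilde O(1)$ time.

A $\pi$-reversible kernel $\mathcal K$ is *$\epsilon$-decorrelating* if $\|\mathcal Kf\|\le\epsilon\|f\|$ for every mean-zero $f\in L^2(\pi)$. In equilibrium, any functions of two samples $k$ steps apart then have correlation at most $\epsilon^k$.

### C. Known Results Used in the Proofs

*F1) Scalar marginals* [5]: Marginals of log-concave functions are log-concave. A scalar log-concave density with standard deviation $s$ is at most $1/s$, and $\mathbb P(|z-\mathbb Ez|>ts)\le e^{1-t}$.

*F2) Poincaré inequality* [23]: A log-concave law on $\mathbb R^D$, $D\ge2$, satisfies $\mathrm{Var}f\le O(\log D)\,\|\mathrm{Cov}\|\,\mathbb E\|\nabla f\|^2$.

*F3) Moment maps:* Let $e^{-V}$ be a smooth probability density on $\mathbb R^D$ with mean zero and $\nabla^2V\succeq\delta I\succ0$. There is a smooth $\varphi$ with $0\prec\nabla^2\varphi\preceq\delta^{-1}I$ whose gradient is a diffeomorphism of $\mathbb R^D$ carrying $e^{-\varphi}$ to $e^{-V}$. See [12] for existence, [13], [14] for the Hessian bound, and [24] for regularity. We put $\tau=\nabla^2\varphi\circ(\nabla\varphi)^{-1}$.

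*F4) Billiards* [25]: Let $\rho\propto e^{-\theta^Ty}$ be a probability density on a polyhedron. Let a particle move with acceleration $-\theta$ and reflect specularly at the boundary. Sublevel sets of the energy $\theta^Ty+\|v\|^2/2$ are compact and invariant. Almost every trajectory has finitely many collisions in finite time, all in the interiors of facets, and the flow preserves $\rho\otimes\mathcal N(0,I)$. In equilibrium, collisions occur with intensity $\rho\,|v^T\hat n|\,dS\,\mathcal N(dv)$. Here $\hat n$ is the unit normal, and $v$ may be taken as either the incoming or the outgoing velocity.

## III. A Dominating Gaussian Markov Random Field

In this section we prove a covariance bound for polyhedra and then apply it to the epigraphs of the potentials. The proofs of all lemmas are in the Appendix.

### A. A Covariance Bound for Polyhedra

In the setting of F3, let $H=\nabla^2V$. Let $\nabla^*Y=\nabla V\cdot Y-\mathrm{div}\,Y$ be the adjoint of the gradient, applied to matrices row by row.

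*Lemma 1:* We have $\nabla^*\tau=y$. For $\xi\in C_c^\infty(\mathbb R^D)$, put $T=\tau(\nabla^2\xi)\tau$, $u=\nabla^*T$ and $g=\nabla^*u$. Then

$$\mathbb Eg^2\ \ge\ \mathbb E\,u^THu+\mathbb E\,\mathrm{tr}(HT\tau^{-1}T). \tag{2}$$

These functions $g$ are dense in the orthogonal complement of the affine functions in $L^2(e^{-V})$.

The first term in (2) is the one behind the Brascamp–Lieb inequality. The second is what allows us to detect a flat wall.

*Proposition 2:* Let $\rho\propto e^{-\theta^Ty}$ be a probability density on $\{y:c_i^Ty\le b_i\text{ for all }i\}$, where the finitely many constraints define distinct facets. Let $\gamma_i$ be the mean of the slack $b_i-c_i^Ty$. Let $\sigma_i=\|c_i\|^{-1}\int_{\text{facet }i}\rho\,dS$ be the density of the slack at zero. Then

$$\mathrm{Cov}(\rho)^{-1}\ \succeq\ \sum_i\frac{\sigma_i}{\gamma_i}\,c_ic_i^T. \tag{3}$$

*Proof:* For $q,\delta>0$, put $\omega_i=\exp(q(c_i^Ty-b_i))$ and

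$$V=\theta^Ty+\tfrac\delta2\|y\|^2+\sum_i\omega_i+\text{const}.$$

Expectations refer to $e^{-V}$, whose mean and covariance we denote by $\bar y$ and $S$. Lemma 1 applies after a translation. All polynomials in $y$ and the $\omega_i$ are integrable and $\tau$ is bounded, which justifies the integrations by parts below. Define

$$k_i=q^2\,\mathbb E[\omega_i\,c_i^T\tau c_i]=q\,\mathbb E[\omega_i\,c_i^T(y-\bar y)].$$

For $g,u,T$ as in the lemma,

$$\mathbb E[g\omega_i]=q\,\mathbb E[\omega_i\,c_i^Tu]=q^2\,\mathbb E[\omega_i\,c_i^TTc_i].$$

We have $H\succeq q^2\sum_i\omega_ic_ic_i^T$ and $(c^TTc)^2\le(c^T\tau c)(c^TT\tau^{-1}Tc)$. Applying Cauchy–Schwarz to each term of (2) gives

$$\mathbb Eg^2\ge\sum_i(\mathbb E[g\omega_i])^2\Big(\frac1{\mathbb E\omega_i}+\frac1{k_i}\Big). \tag{4}$$

By density, (4) holds for every $g\in L^2$ orthogonal to the affine functions.

Fix $v$ and take $g=v^T\nabla V-v^TS^{-1}(y-\bar y)$, which has this orthogonality. With $\alpha_i=q\,c_i^Tv$,

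$$\mathbb Eg^2=\delta\|v\|^2+\sum_i\alpha_i^2\,\mathbb E\omega_i-v^TS^{-1}v.$$

The function $g-\sum_i\alpha_i\omega_i$ is affine, so $\mathbb Eg^2=\sum_i\alpha_i\mathbb E[g\omega_i]$. Cauchy–Schwarz and (4) therefore give

$$\mathbb Eg^2\le\sum_i\alpha_i^2\,\frac{k_i\,\mathbb E\omega_i}{k_i+\mathbb E\omega_i}.$$

Comparing the last two displays,

$$v^TS^{-1}v\ge\sum_i(c_i^Tv)^2\,\frac{(q\,\mathbb E\omega_i)^2}{k_i+\mathbb E\omega_i}. \tag{5}$$

Let $q\to\infty$ with $\delta$ fixed. In $q\,\mathbb E[\omega_iF]$, with $F$ affine, substitute $s=q(c_i^Ty-b_i)$. Since $\int e^{s-e^s}ds=1$, dominated convergence shows that this tends to $\|c_i\|^{-1}$ times the integral of $F$ over facet $i$ against the limiting density. Now let $\delta\to0$. We obtain $q\,\mathbb E\omega_i\to\sigma_i$, $\mathbb E\omega_i\to0$, $k_i\to\sigma_i\gamma_i$ and $S\to\mathrm{Cov}(\rho)$. Thus (5) becomes (3). ■

### B. Local Construction

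For the model (1), define

$$h_e=1+\mathbb E\psi_e(z_e)-\psi_e(z_e)+\psi_e'(z_e)(z_e-\bar z_e),$$

$$W_e=\min_{\ell\in\mathbb R}\ \mathbb E\,\frac{(\psi_e'(z_e)-\ell)^2}{h_e},\qquad J_\star=\sum_eW_e\,a_ea_e^T. \tag{6}$$

The weight $W_e$ depends only on $\psi_e$ and the law of $z_e$. Every edge of $J_\star$ is an edge of the model.

Call $\ell_e$ a *central slope* if $\ell_e=\psi_e'(\hat z_e)$ for some $\hat z_e$ between the quartiles of $z_e$. Given slopes $\ell_e$, put

$$\tilde\psi_e(z)=\psi_e(z)-\ell_ez,\qquad t_e=\tilde\psi_e(z_e)+r_e,$$

where the $r_e$ are independent standard exponential variables, independent of $x$. The law of $(x,t)$ is

$$\rho(x,t)\propto\exp\Big(-\sum_e(t_e+\ell_ez_e)\Big)\quad\text{on }\{t_e\ge\tilde\psi_e(z_e)\text{ for all }e\}. \tag{7}$$

*Lemma 3:* We have $0\le\kappa_e\le1$, $h_e\ge1$ and $\mathbb Eh_e\le2$. If $\ell_e$ is central, then for every real $\delta$,

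$$\mathbb E\big[1-\exp\big(-(\tilde\psi_e(z_e+\delta)-\tilde\psi_e(z_e))_+\big)\big]\le6|\delta|/s_e, \tag{8}$$

and $\mathbb E|\tilde\psi_e'(z_e)|\le12/s_e$.

The following theorem is our main structural result.

*Theorem 4:* For every model (1):

(a) $J_\star\succ0$ and $\Sigma\preceq J_\star^{-1}$.

(b) If the slopes are central, then $\mathrm{Cov}(t)\preceq32I$.

(c) If the model is pairwise with range $N^{O(1)}$, then $W_es_e^2\ge\kappa_e^2/(3L^2)$. Moreover, the $k$th smallest eigenvalue $\mu_k$ of $\Sigma^{1/2}J_\star\Sigma^{1/2}$ is at least $k/(3mL^2)$.

*Proof:* The polyhedron in (7) has one facet for each maximal linear piece of each $\psi_e$. The slack of this facet is $t_e$ minus the affine extension of that piece of $\tilde\psi_e$. Its density at zero is the probability that $z_e$ lies in the piece. Its mean is the value of $h_e$, which is constant on the piece. Proposition 2 therefore gives

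$$\begin{pmatrix}v\\w\end{pmatrix}^T\mathrm{Cov}(x,t)^{-1}\begin{pmatrix}v\\w\end{pmatrix}\ge\sum_e\mathbb E\,\frac{(w_e-\tilde\psi_e'(z_e)\,a_e^Tv)^2}{h_e}. \tag{9}$$

Minimizing over $w$ gives $\Sigma^{-1}\succeq J_\star$. If $J_\star v=0$, then for each $e$ either $a_e^Tv=0$ or $\psi_e$ is affine. Hence $U$ is affine in direction $v$, and integrability forces $v=0$. This proves (a).

The function $\tilde\psi_e'$ is nonpositive to the left of $\hat z_e$ and nonnegative to the right. So the $e$th numerator in (9) is at least $w_e^2$ on an event $\mathcal E$ of probability at least $1/4$. Also $\mathbb E[1_{\mathcal E}/h_e]\ge\mathbb P(\mathcal E)^2/\mathbb Eh_e\ge1/32$. Minimizing (9) over $v$ proves (b).

For (c), let $\zeta$ be a centered linear function of $x$ with variance one. Since $\mathbb Eh_e^2\le N^{O(1)}$, splitting at $|\zeta|=L$ and using F1 gives $\mathbb E[h_e\zeta^2]\le3L^2$. By Cauchy–Schwarz, every vector $b$ satisfies

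$$|\mathrm{Cov}(\psi_e'(z_e),b^Tx)|\le L\sqrt{3W_e\,b^T\Sigma b}.$$

Taking $b=a_e$ proves the first claim. For the second, change coordinates so that $\Sigma=I$. Let $\Pi$ project onto the $k$ lowest eigenvectors of $J_\star$. Integration by parts gives

$$k=\sum_e\mathrm{Cov}(\psi_e'(z_e),a_e^T\Pi x)\le L\sum_e\sqrt{3W_e}\,\|\Pi a_e\|\le L\sqrt{3mk\mu_k}.\qquad■$$

The constant in (a) is sharp. For the single potential $\psi(z)=z+b\max(-z,0)$, both $\Sigma$ and $J_\star$ tend to one as $b\to\infty$.

## IV. Sampling With a Gaussian Surrogate

From now on the model is pairwise, with range $N^{O(1)}$. Fix central slopes and a matrix $Z$ such that

$$\Sigma\preceq ZZ^T. \tag{10}$$

As in [1], a semidefinite condition on the surrogate yields the convergence guarantee. We postpone the choice of $Z$ to Section V.

### A. General Algorithm

**Algorithm 1: Sampling With a Gaussian Surrogate**

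Input: a state $x$, the slopes $\ell_e$, and $Z$
Output: a new state $x$

1) Set $t_e=\tilde\psi_e(z_e)+r_e$ using fresh standard exponential variables.
2) Repeat $O(\log^2N)$ times:
   a) Draw standard Gaussian vectors $p,q$ and a standard exponential duration.
   b) For this duration, follow $\dot x=Zp$, $\dot t=q$, $\dot p=-Z^T\sum_e\ell_ea_e$, $\dot q=-\mathbf 1$.
   c) Whenever $t_e$ reaches $\tilde\psi_e(z_e)$ during this motion, reflect $(p,q_e)$ in the hyperplane orthogonal to $(\tilde\psi_e'(z_e)Z^Ta_e,\,-1)$.

The component of $p$ in $\ker Z$ has no effect. In the coordinates $y=((ZZ^T)^{-1/2}x,\,t)$, the motion is the billiard of F4 for the density (7).

### B. Correctness and Convergence

The flow acts as a unitary group on $L^2(\rho\otimes\mathcal N(0,I))$. Let $\mathcal A$ be its generator, and let $D=n+m$.

*Lemma 5:* For each mean-zero $f\in L^2(\rho)$, there is $G$ in the domain of $\mathcal A$ such that

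$$\langle f,\mathcal AG\rangle=-\|f\|^2,\qquad\|\mathcal AG\|^2\le3\|f\|^2,\qquad\|G\|^2\le O(\log D)\,\|\mathrm{Cov}(y)\|\,\|f\|^2.$$

*Proposition 6:* With central slopes and under (10), Algorithm 1 is $\pi$-reversible and $N^{-C}$-decorrelating.

*Proof:* Theorem 4(b) and (10) give $\mathrm{Cov}(y)\preceq64I$. Let $\mathcal R$ be the operator on $L^2(\rho)$ corresponding to one repetition of Step 2. Reversing the velocity reverses the flow, so $\mathcal R$ is self-adjoint. If $\mu_f$ is the spectral measure of $f$ for the unitary group, then

$$\langle f,\mathcal Rf\rangle=\int\frac{d\mu_f(\omega)}{1+\omega^2}\ge0.$$

For mean-zero $f$, Lemma 5 and the spectral Cauchy–Schwarz inequality give

$$\|f\|^4=\langle f,\mathcal AG\rangle^2\le\big(\|G\|^2+\|\mathcal AG\|^2\big)\int\frac{\omega^2\,d\mu_f(\omega)}{1+\omega^2}.$$

The last integral is $\langle f,(I-\mathcal R)f\rangle$. Hence $\mathcal R$ has norm at most $1-\Omega(1/\log N)$ on mean-zero functions. Taking $O(\log^2N)$ powers and projecting onto functions of $x$ proves the claim. ■

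### C. Efficient Localized Implementation

Define the speed of a potential and the total activity by

$$\nu_e=\|Z^Ta_e\|,\qquad\Gamma=\sum_e(1+\nu_e/s_e).$$

*Proposition 7:* Suppose also that $Z$ has $\tilde O(1)$ nonzeros per row and $\|Z\|\le N^{O(1)}$. From $x\sim\pi$, Algorithm 1 can be simulated in expected time $\tilde O(\Gamma)$. The simulation is exact except with probability $N^{-C}$.

*Proof:* It suffices to treat one repetition of Step 2, during which the process is in equilibrium. Discard the zero columns of $Z$.

*Representation.* Store each coordinate of $p$ together with its time integral and the time of its last update. Store $(t_e,q_e)$ in the same way. Evaluating one pair $(z_e,t_e)$ and its derivatives, or performing one reflection, costs $\tilde O(1)$. Initialization and output cost $\tilde O(m)$.

*Collisions.* In the coordinates $y$, Lemma 3 bounds the weighted boundary area by

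$$\sum_e\mathbb E\sqrt{1+\nu_e^2\,\tilde\psi_e'(z_e)^2}\le12\Gamma.$$

By F4, the expected number of collisions is $O(\Gamma)$.

Call a trajectory *regular* if $|\dot z_e|\le L\nu_e$ and $|q_e|\le L$ for all $e$ throughout. Velocities are affine between collisions, so their extrema occur at collisions or at the endpoints. At the endpoints they are Gaussian, and at collisions F4 applies. A trajectory is therefore irregular with probability at most $N^{O(1)}e^{-L^2/4}$.

*Detection.* Define the safe time

$$d_e=\sup\big\{\vartheta\ge0:\ t_e-L\vartheta\ge\max_\pm\tilde\psi_e(z_e\pm L\nu_e\vartheta)\big\}.$$

By convexity, this is the distance to the complement of the epigraph in a box norm. On a regular trajectory it is 1-Lipschitz in time. Since $r_e$ is exponential, (8) gives

$$\mathbb P(d_e\le\vartheta)\le L\vartheta\,(1+12\nu_e/s_e). \tag{11}$$

Divide time into ticks of length $\Delta$, a sufficiently small inverse polynomial in $N$ whose reciprocal is a power of two. Check every potential at time zero. When $e$ is checked, schedule its next check after the largest $\vartheta\in\{\Delta,2\Delta,4\Delta,\ldots,1\}$ with $\vartheta<d_e$. If there is no such $\vartheta$, declare $e$ *alert* for the current tick and check it again at the next tick. The checks are kept in a priority queue.

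On a regular trajectory, only alert potentials can collide. If exactly one is alert, we simulate its collisions by solving quadratic equations. At most two of its linear pieces are reachable during the tick, so each collision costs $\tilde O(1)$.

If two potentials are alert in the same tick, we abort. An alert implies $r_e\le L\Delta N^{O(1)}$, and the $r_e$ are independent at each fixed time. Summing over pairs and ticks bounds the probability of this event by $N^{O(1)}\Delta\le N^{-C}$.

During a wait of length $\vartheta<1$, we have $\max(d_e,\Delta)\le3\vartheta$. Each completed wait of this kind contributes at least $1/3$ to the time integral of $1/\max(d_e,\Delta)$. By stationarity and (11), the expected number of checks on regular trajectories is at most a constant times

$$\sum_e\Big(1+\mathbb E\frac1{\max(d_e,\Delta)}\Big)=O\big(L\Gamma\log(1/\Delta)\big).$$

Finally, abort after a sufficiently large polynomial number of operations. By Markov's inequality this adds at most $N^{-C}$ to the failure probability. It also makes the expected cost of irregular trajectories negligible. ■

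## V. The Selection of the Gaussian Surrogate

We need a factor $Z$ that satisfies (10), has sparse rows and has small activity. The next lemma provides the sparsity. Like the adaptive rule in [1], its construction is guided by the errors of an auxiliary linear iteration.

*Lemma 8:* Let $J=\lambda I+\sum_ew_ea_ea_e^T$, where the $a_e$ are pairwise, $0\le w_e\le N^{O(1)}$ and $N^{-O(1)}\le\lambda\le1$. In time $\tilde O(m)$ one can compute $Z$ with $\tilde O(1)$ nonzeros per row such that, with probability at least $1-N^{-C}$,

$$J^{-1}\preceq ZZ^T\preceq\tilde O(1)\,J^{-1}.$$

We always take $\lambda$ to be an inverse polynomial with $\lambda I\preceq\Sigma^{-1}$. If $J\preceq O(1)\Sigma^{-1}$, then a constant multiple of $Z$ satisfies (10).

We also need rough information about the marginals. Take $O(\log N)$ independent samples from a law within total variation $1/100$ of $\pi$. With probability at least $1-N^{-C}$, the empirical distribution functions of all the $z_e$ are accurate to $1/20$. The empirical medians then give central slopes. By F1 and Chebyshev's inequality, the empirical interquartile ranges $\hat s_e$ satisfy

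$$s_e/3\le\hat s_e\le5s_e. \tag{12}$$

Finally, put

$$R=\frac1m\sum_e\frac{a_ea_e^T}{s_e^2}.$$

Since $\mathrm{tr}(\Sigma R)=1$, we have $R\preceq\Sigma^{-1}$. For the factor of Lemma 8, Cauchy–Schwarz gives

$$\Gamma\le m+\tilde O(m)\sqrt{\mathrm{tr}(RJ^{-1})}. \tag{13}$$

### A. A Stationary Surrogate

*Theorem 9:* Consider a pairwise model of range $\Lambda$. A tuning stage of time $\mathrm{poly}(m,\Lambda,1/\epsilon)$ produces, with probability at least $1-\epsilon$, a $\pi$-reversible and $\epsilon$-decorrelating kernel with the following property. From $x\sim\pi$, one transition can be simulated with failure probability at most $\epsilon$ in expected time

$$\tilde O\Big(\min\Big\{m^{5/4},\ \frac{m}{\min_e\kappa_e}\Big\}\Big).$$

*Proof:* Theorem 10 below, whose proof does not use this theorem, supplies independent samples in polynomial time. Use them to obtain central slopes and (12). Next, write

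$$W_e=\mathbb E[\psi_e'^2/h_e]-\frac{(\mathbb E[\psi_e'/h_e])^2}{\mathbb E[1/h_e]}.$$

The integrands are bounded by $\Lambda^2$, and the denominator is at least $1/2$. Also, $h_e\ge1$ depends on the two unknown numbers $\bar z_e$ and $\mathbb E\psi_e$ with Lipschitz constants at most $\Lambda$. Polynomially many samples therefore give estimates $\hat W_e\ge0$ with additive error at most $1/(200m\Lambda^2)$, which is at most $1/(100ms_e^2)$.

Apply Lemma 8 with $w_e=\hat W_e+1/(m\hat s_e^2)$. By Theorem 4(a),

$$\Omega(1)(J_\star+R)\preceq J\preceq O(1)\Sigma^{-1}.$$

Propositions 6 and 7 apply, so it remains to bound $\Gamma$.

Use coordinates in which $\Sigma=I$, so that $\mathrm{tr}R=1$. Let $\Pi$ project onto the $k$ lowest eigenvectors of $J_\star$. The matrix

$$R^{1/2}\big[(J_\star+R)^{-1}-(J_\star+R+\mu_k\Pi)^{-1}\big]R^{1/2}$$

lies between $0$ and $I$ and has rank at most $k$. Since $J_\star+\mu_k\Pi\succeq\mu_kI$, Theorem 4(c) gives

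$$\mathrm{tr}\big(R(J_\star+R)^{-1}\big)\le k+1/\mu_k\le k+3mL^2/k.$$

Take $k=\lceil\sqrt m\rceil$. If this exceeds $n$, bound the trace by $n$ instead. In both cases (13) gives $\Gamma=\tilde O(m^{5/4})$.

For the second bound, note that $a_e^TJ_\star^{-1}a_e\le1/W_e$. Theorem 4(c) then gives $\nu_e/s_e=\tilde O(1/\kappa_e)$. ■

### B. Non-Stationary Surrogates From a Cold Start

To obtain a first sample, we lower the temperature gradually and rebuild the surrogate at each stage. Let

$$P(x)=\Lambda'\sum_u(|x_u|-L\Lambda)_+,\qquad\pi_\beta\propto e^{-\beta(U+P)}.$$

Take $\Lambda'$ and $1/\beta_0$ to be sufficiently large polynomials in $N$. Increase $\beta$ from $\beta_0$ by factors of $1+1/(2L\sqrt n)$, stopping at one. The schedule follows [26], and the use of two groups of points follows [27].

**Algorithm 2: Sampling With Non-Stationary Surrogates**

Input: a pairwise model of range $\Lambda$, and $\epsilon$
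Output: an approximate sample from $\pi$

1) Draw two groups of $O(\log N)$ independent points from the product density proportional to $e^{-\beta_0P}$.
2) At each subsequent $\beta$, for each group in turn:
   a) Compute central slopes and $\hat s_e$ from the other group.
   b) Apply Lemma 8 with $w_e=1/(m\hat s_e^2)$, and scale $Z$ by a constant to satisfy (10).
   c) Apply Algorithm 1 for $\pi_\beta$ to each point of the group.
3) Return the first point.

*Theorem 10:* For every pairwise model of range $\Lambda$, Algorithm 2 can be implemented to return a sample within total variation $\epsilon$ of $\pi$ in expected time $\tilde O(mn)$.

*Proof:* By F1, $P$ vanishes with $\pi$-probability at least $1-N^{-C}$. Hence $\pi_1$ is within $N^{-C}$ of $\pi$. At the other end of the schedule, we use

$$|U(x)-U(0)|\le2m\Lambda\,(L\Lambda+P(x)/\Lambda'). \tag{14}$$

Under the initial product law, $\beta_0P$ is stochastically dominated by a sum of $n$ independent standard exponential variables. So (14) shows that this law is within $N^{-C}$ of $\pi_{\beta_0}$.

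Convexity and integration by parts give $\mathbb E_{\pi_\beta}[U+P-U(0)]\le n/\beta$. Together with (14) and log-concavity, this bounds $\mathbb E_{\pi_\beta}\|x\|^2$ by a polynomial. Every $\pi_\beta$ is thus a pairwise model of range $N^{O(1)}$ with at most $2m$ potentials.

Let $\Phi(\beta)=\log\int e^{-\beta(U+P)}$. The perspective $\beta(U+P)(y/\beta)$ is jointly convex, so $\Phi(\beta)+n\log\beta$ is concave by F1. Hence $0\le\Phi''\le n/\beta^2$. For consecutive values $\beta<\beta'$ and $1\le j\le L$,

$$\log\mathbb E_{\pi_{\beta'}}\Big(\frac{\pi_\beta}{\pi_{\beta'}}\Big)^j=\Phi(\beta'-j(\beta'-\beta))+(j-1)\Phi(\beta')-j\Phi(\beta)\le\frac{j^2}{2L^2}.$$

The case $j=2$ shows that consecutive laws are within total variation $1/100$. The case $j=L$ shows that $\pi_\beta$ is within $N^{-C}$ of a law with density at most $3$ relative to $\pi_{\beta'}$.

We now argue by induction, coupling the algorithm to ideal independent samples. Condition on the group used in Step 2(a). This fixes the estimates and leaves the law of the moving group unchanged. Each moving point starts, up to error $N^{-C}$, from a law with density at most $3$. Its expected cost and failure probability are at most three times those in Proposition 7. By Proposition 6, its output is within $N^{-C}$ of $\pi_{\beta'}$. The moved group is therefore again independent of the other group, up to negligible error.

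At each stage $\Omega(1)R\preceq J\preceq O(1)\Sigma^{-1}$, so (13) gives $\Gamma=\tilde O(m\sqrt n)$. There are $\tilde O(\sqrt n)$ stages. Choose the constants so that the entire coupling fails with probability at most $N^{-10}$, and stop the algorithm after $N^5$ operations. The expected time is then $\tilde O(mn)$, and Markov's inequality bounds the additional error by $\epsilon/2$. ■

## VI. Examples

### A. Image Models and Latent Fields

Total variation and Huber priors can be combined with convex data terms at the nodes. So can Gaussian priors with diagonally dominant information matrices of any sign pattern. When such a model meets the polynomial bounds of Section II-A, Theorems 9 and 10 apply to its piecewise linear approximation. On a graph of bounded degree, the first sample costs $\tilde O(n^2)$. After tuning, each decorrelated sample costs $\tilde O(n^{5/4})$.

### B. Random Surfaces

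Place the same even potential, of polynomial range, on every edge of the discrete torus $(\mathbb Z/k\mathbb Z)^d$, and pin one vertex. By symmetry, all leverages equal $n/m\ge1/(2d)$. For fixed $d$, Theorem 9 gives time $\tilde O(m)$ per decorrelated sample after tuning.

Proposition 2 also applies directly to the uniform law on $\{|x_u-x_v|\le1\text{ on all edges}\}$. Here $\gamma_i=1$, the divergence theorem gives $\sum_i\sigma_i=n$, and all $2m$ facets have the same weight. Hence

$$\mathrm{Var}(x_u-x_v)\le\frac mn\,R_{\mathrm{eff}}(u,v),$$

where $R_{\mathrm{eff}}$ is the effective resistance. The variance is thus bounded uniformly in $k$ for $d\ge3$, and is $O(\log k)$ for $d=2$, although the potential is flat on its domain.

### C. Linear Extensions

Let a partial order on $n$ elements be generated by $m_0$ relations. Its order polytope is defined by $O(n+m_0)$ pairwise constraints and contains a ball of radius $\Omega(1/n)$. Sorting the coordinates of a uniform point gives a uniform linear extension. Theorem 10 therefore generates one, within total variation $\epsilon$, in expected time $\tilde O(n(n+m_0))$ with no preprocessing. For sparse orders this improves on the $O(n^3\log n)$ bound of [28].

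## VII. Conclusion

We have shown the following. (1) Every model (1) has its covariance dominated by that of an explicit GMRF on the same graph. (2) Pairwise models of polynomial range can be sampled from a cold start in time $\tilde O(mn)$. (3) After polynomial-time tuning, they admit decorrelated samples in time $\tilde O(m^{5/4})$, and in time $\tilde O(m)$ when all leverages are at least inverse polylogarithmic. We have not proved a nearly linear bound for all pairwise models, or a subquadratic bound that includes the tuning.

## Appendix A

*Proof of Lemma 1:*

Repeated indices are summed, and $\tau^{ij}$ denotes the entries of $\tau^{-1}$. The operators $D_i=\tau_{il}\partial_l$ are the coordinate derivatives in the domain of $\varphi$. Hence they commute, and $C_{ijk}=D_k\tau_{ij}$ is totally symmetric. Put $Af=\nabla^*(\tau\nabla f)$.

The transport equation is $\log\det\nabla^2\varphi=V(\nabla\varphi)-\varphi$. Differentiating it once gives

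$$\tau^{ab}C_{abi}=\tau_{il}\partial_lV-y_i,$$

which says that $\nabla^*\tau=y$. Consequently,

$$Af=y\cdot\nabla f-\mathrm{tr}(\tau\nabla^2f)=-\tau^{ab}D_aD_bf+(\partial_lV)D_lf.$$

Differentiating a second time gives

$$\tau=A\tau+\tau H\tau+Q,\qquad Q_{ij}=\tau^{ac}\tau^{bd}C_{abi}C_{cdj}. \tag{15}$$

Write $B=\nabla^2\xi$ and $P_{ijk}=\partial_i\partial_j\partial_k\xi$. Using $\nabla^*\tau=y$,

$$u_i=\tau_{ik}(B_{kl}y_l-\tau_{jl}P_{jkl})-C_{ikl}B_{kl}=D_i(A-1)\xi.$$

Thus $g=A(A-1)\xi$, and $D_iu_j$ is symmetric.

Let $\mathcal H=\mathbb E\,\mathrm{tr}(HT\tau^{-1}T)$ and $M=B\tau B$. Integration by parts gives

$$\mathbb Eg^2=\mathbb E\,u^THu+\mathbb E[\partial_iu_j\,\partial_ju_i], \tag{16}$$

$$\mathbb E[(B\tau)_{jk}\,\partial_ku_j]=\mathcal H+\mathbb E[\partial_l(B\tau)_{jk}\,\partial_kT_{jl}], \tag{17}$$

$$\mathbb E\,\mathrm{tr}(\tau M)=\mathcal H+\mathbb E[\tau_{kl}\,\partial_k\tau_{ij}\,\partial_lM_{ij}+\mathrm{tr}(QM)]. \tag{18}$$

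The first two use $\partial_k\nabla^*Y=\nabla^*\partial_kY+H_{kl}Y_l$. The third is (15) paired with $M$.

These integrands are invariant under linear changes of coordinates. At any given point we may therefore assume that $\tau=I$ and $B=\mathrm{diag}(b_i)$. There $\partial_iu_j$ is symmetric, so

$$\partial_iu_j\,\partial_ju_i\ge2(B\tau)_{jk}\,\partial_ku_j-\mathrm{tr}(\tau M).$$

By (17) and (18), it follows that $\mathbb E[\partial_iu_j\,\partial_ju_i]\ge\mathcal H+\mathbb E\,\Xi$, where

$$\Xi=2\,\partial_l(B\tau)_{jk}\,\partial_kT_{jl}-\tau_{kl}\,\partial_k\tau_{ij}\,\partial_lM_{ij}-\mathrm{tr}(QM).$$

In the chosen coordinates, abbreviate $P=P_{ijk}$ and $C=C_{ijk}$. Then

$$\Xi=\sum_{ijk}\Big[2(P+b_iC)\big(P+(b_i+b_j)C\big)-2b_iCP-b_ib_jC^2-b_i^2C^2\Big]=\sum_{ijk}\Big[2P^2+4b_iCP+(b_i^2+b_ib_j)C^2\Big].$$

Both tensors are symmetric. Averaging over permutations of the indices gives

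$$\Xi=\sum_{ijk}\Big[2\Big(P+\frac{b_i+b_j+b_k}3\,C\Big)^2+\frac{(b_i-b_j)^2+(b_j-b_k)^2+(b_k-b_i)^2}{18}\,C^2\Big]\ge0.$$

With (16), this proves (2).

It remains to prove density. For smooth $f$ we have $\mathbb E[fg]=\mathbb E\,\mathrm{tr}(T\nabla^2f)$, so $g$ is orthogonal to the affine functions. The operator $A$ is the weighted Laplacian of the metric $\tau^{-1}$, which is complete because $\tau^{-1}\succeq\delta I$. On a complete manifold, all powers of this operator are essentially self-adjoint on $C_c^\infty$ [29]. Hence $C_c^\infty$ is a core for $A(A-1)$.

If $f$ is orthogonal to every $g$, then $A(A-1)f=0$. Choose $\xi_k\in C_c^\infty$ converging to $f$ in the graph norm. Then

$$\mathbb E\,\mathrm{tr}\big((\tau\nabla^2\xi_k)^2\big)=\mathbb E[\xi_k\,A(A-1)\xi_k]\to0.$$

The distributional Hessian of $f$ therefore vanishes, and $f$ is affine. ■

*Proof of Lemma 3:*

Drop the index $e$, and let $p=e^{-\phi}$ be the density of $z$. By F1, $\phi-\psi$ is convex. Two increasing functions of $z$ have nonnegative covariance, so

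$$0\le\kappa\le\mathrm{Cov}(\phi'(z),z)=1.$$

Also $\mathbb Eh=1+\kappa$, and $h\ge1$ follows from $\mathbb E\psi\ge\psi(\bar z)\ge\psi(z)+\psi'(z)(\bar z-z)$.

Bounding a tail of $p$ by the tangent of $\phi$ at $\hat z$ gives $|\phi'(\hat z)|\le4p(\hat z)\le4/s$. Convexity of $\phi-\psi$ then gives $(\tilde\psi')_+\le(\phi')_++4/s$. For $\delta>0$, the left side of (8) is therefore at most

$$\frac{4\delta}s+\mathbb E\Big[1-\exp\Big(-\int_z^{z+\delta}(\phi')_+\Big)\Big].$$

Let $z_0$ be a mode of $p$. The last integrand vanishes for $z<z_0-\delta$. It is at most one on $[z_0-\delta,z_0]$, and it equals $1-p(z+\delta)/p(z)$ for $z>z_0$. Each of the last two regions contributes at most $\delta/s$. The case $\delta<0$ is symmetric. Dividing (8) by $|\delta|$ and letting $\delta\to0$ from each side proves the final claim. ■

*Proof of Lemma 5:*

Write $\rho\propto e^{-\theta^Ty}$ on the polyhedron $K$. Let $\rho_k\propto\exp(-\theta^Ty-k\,\mathrm{dist}(y,K)^2)$, and extend $f$ by zero. Solve $\nabla^*u_k=f$ under $\rho_k$, with $u_k$ a gradient. The Poincaré inequality F2 and the Bochner identity (16) give

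$$\mathbb E_k\|u_k\|^2\le O(\log D)\,\|\mathrm{Cov}(\rho_k)\|\,\mathbb E_kf^2,\qquad\mathbb E_k\|\nabla u_k\|_F^2\le\mathbb E_kf^2.$$

A weak subsequential limit $u\in H^1(\rho)$ satisfies the same bounds under $\rho$, and $\nabla u$ is symmetric. Since $\rho_k(K)\to1$, we have $\mathbb E[u\cdot\nabla\chi]=\mathbb E[f\chi]$ for all $\chi\in C_c^\infty(\mathbb R^D)$. Hence $\theta\cdot u-\mathrm{div}\,u=f$ in $K$, and the normal trace of $u$ vanishes.

Put $G(y,v)=v\cdot u(y)$. For a smooth field $u$, this function has derivative $v^T(\nabla u)v-\theta\cdot u$ between collisions, and jumps of size $2|v\cdot\hat n||u\cdot\hat n|$ at collisions. Approximate our $u$ locally in $H^1$ by smooth fields. On each compact energy sublevel set, F4 and the trace theorem show that the expected total jump tends to zero. Thus the increment of $G$ along almost every trajectory is the integral of

$$-f+\big(v^T(\nabla u)v-\mathrm{tr}\nabla u\big).$$

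This function is in $L^2$, so $G$ lies in the domain of $\mathcal A$ and the function equals $\mathcal AG$. Given $y$, the term in parentheses has mean zero and variance $2\|\nabla u\|_F^2$. All three claims follow. ■

*Proof of Lemma 8:*

*Reduction.* We use the standard double cover. Replace each $u$ by $u^+$ and $u^-$. A difference term joins copies of equal sign, a sum term joins copies of opposite sign, and a diagonal term joins both copies to a ground vertex $0$. The resulting grounded Laplacian $\hat J$ satisfies $\hat J\mathcal S=\mathcal SJ$, where $\mathcal Sx=(x,-x)/\sqrt2$. A factor $\hat Z$ for $\hat J$ gives the factor $\mathcal S^T\hat Z$ for $J$. We may thus assume that $J$ is a grounded Laplacian with eigenvalues between $N^{-O(1)}$ and $N^{O(1)}$.

For a matrix $X$ with rows $X_u$, set $X_0=0$ and

$$\|X\|_J^2=\mathrm{tr}(X^TJX)=\sum_{\{u,v\}}w_{uv}\|X_u-X_v\|^2.$$

*One step.* Suppose $X\ne0$. Suppose we have points $\tilde X_u\in\mathbb R^d$, with $d=O(\log N)$ and $\tilde X_0=0$, that preserve all distances between rows within a factor of two. Define

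$$\chi(y)=\big(1-\max(0,y_1,\ldots,y_d)+\min(0,y_1,\ldots,y_d)\big)_+.$$

For $p\in\mathbb Z^d$, the value $\chi(y-p)$ is the probability that $\lfloor y+\vartheta\mathbf1\rfloor=p$ for $\vartheta$ uniform on $[0,1)$. These translates therefore sum to one, and at most $d+1$ are nonzero at any point. Each is 2-Lipschitz and is supported within $\ell_\infty$ distance one of $p$.

Let $r_k=2^{-k}\max_u\|\tilde X_u\|$ for $0\le k\le S$, and let $\chi_{kp}(u)=\chi(\tilde X_u/r_k-p)$. Choose a representative $c(k,p)$ for each nonzero $\chi_{kp}$. It is the ground if $k=0$ or $p=0$, and otherwise any vertex in the support. On that support, $\|X_u-X_{c(k,p)}\|\le4\sqrt d\,r_k$.

Put $Y_k=\sum_p\chi_{kp}X_{c(k,p)}$. Then $Y_0=0$, and $\|Y_S-X\|_J\le\|X\|_J/2$ for a suitable $S=O(\log N)$. Telescoping gives

$$Y_S=\sum_{k=1}^S\sum_{p,p'}\chi_{kp}\,\chi_{k-1,p'}\,\big(X_{c(k,p)}-X_{c(k-1,p')}\big)=:\sum_jf_jb_j^T,$$

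where $f_j$ is the product of the two weights and zero terms are omitted. In particular, the terms with $p=p'=0$ are omitted, so every $f_j$ vanishes at the ground. Each vertex lies in at most $s=S(d+1)^2$ supports.

At scale $k$ we have $\|b_j\|\le12\sqrt d\,r_k$ and $|f_j(u)-f_j(v)|\le6\|X_u-X_v\|/r_k$. Each edge meets at most $2s$ supports, so

$$\sum_j\|f_j\|_J^2\|b_j\|^2=O(sd)\,\|X\|_J^2.$$

Let $F$ have columns $f_j/(\sqrt{2s}\,\|f_j\|_J)$. The same overlap bound gives $F^TJF\preceq I$. By Cauchy–Schwarz,

$$\tfrac12\|X\|_J^2\le\mathrm{tr}(Y_S^TJX)\le O(s\sqrt d)\,\|F^TJX\|_F\,\|X\|_J.$$

Consequently,

$$\|X-FF^TJX\|_J^2\le\|X\|_J^2-\|F^TJX\|_F^2\le\big(1-\Omega(1/(s^2d))\big)\|X\|_J^2. \tag{19}$$

The matrix $F$ is computed from $\tilde X$ and $J$ in time $\tilde O(m)$.

*Iteration.* Start with $X^{(0)}=I$ and set $X^{(i)}=(I-F_iF_i^TJ)X^{(i-1)}$, stopping if this matrix vanishes. We never form $X^{(i)}$. By the Johnson–Lindenstrauss lemma, applying its factors to a fresh, normalized Gaussian matrix with $d$ columns gives valid points $\tilde X_u$, except with probability $N^{-C}$.

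Put $H_i=J^{1/2}F_iF_i^TJ^{1/2}$, so that $0\preceq H_i\preceq I$. By (19), after $K=\tilde O(1)$ steps the product $E=(I-H_K)\cdots(I-H_1)$ has norm at most $1/2$. For a unit vector $v$, telescoping gives

$$\tfrac12\le\|v-Ev\|\le\sum_i\|H_iv\|\le\Big(K\sum_iv^TH_iv\Big)^{1/2}.$$

Thus $Z=2\sqrt K\,[F_1\ \cdots\ F_K]$ satisfies $J^{-1}\preceq ZZ^T\preceq4K^2J^{-1}$. It has at most $Ks$ nonzeros per row. ■
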